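# Information Rates of Gaussian Process Regression with a Nonparametrically Learned Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

The accuracy of Gaussian process regression depends strongly on the kernel, which is usually chosen by maximizing the marginal likelihood. We ask how large the class of candidate kernels may be when no penalty or hyperprior is used. We assume Gaussian errors, i.i.d. covariates, a bounded response function and a cap on the prior variance. The posterior mean is assessed by truncated squared loss at new covariates and, for known noise variance, also by squared loss at the design points.

We first prove, for every covariate distribution, that the risk is at most a constant times the information rate of the best kernel in the class, plus an entropy term. For the class of all scale mixtures of squared exponential kernels, and a bounded covariate density on the cube, this gives the minimax rate for every regularity, without logarithmic loss.

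Our main result concerns the class of *all* isotropic kernels in dimension $d\ge2$, with a covariate density bounded above and below on the cube. Up to logarithms, the additional term is at most $n^{-(d-1)/d}$ if the noise variance is known, and at most $n^{-(d-1)/(d+1)}$ if it is estimated within a compact positive range. In the first case the exponent is exact at the design points: the fit is minimax for regularity $\beta<d(d-1)/2$ and suboptimal for $\beta>d(d-1)/2$. Over all stationary kernels, with known noise variance, the fit is inconsistent at the design points.

**Keywords:** Gaussian prior, marginal likelihood, empirical Bayes, isotropic kernel, information rate, adaptation

## 1. Introduction

We describe the procedure and the criteria by which it is judged, discuss earlier work, and summarize the results.

### 1.1 Learning the Kernel

We observe $Y_i=f_0(X_i)+\varepsilon_i$ for $i=1,\dots,n$, with $n\ge 2$. The covariates are i.i.d. with distribution $G$ on a measurable space $\mathcal X$, the function $f_0$ is bounded, and the errors are i.i.d. centered normal and independent of the covariates. For the analysis we choose units in which the error variance is 1. The statistician need not know these units.

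A Gaussian process (GP) model is a pair $\theta=(k,v)$ of a covariance kernel and a working noise variance. Write
$$K=(k(X_i,X_j))_{i,j\le n},\qquad \Gamma=K+vI,\qquad \alpha_\theta=\Gamma^{-1}Y .$$
The posterior mean is $f_\theta=\sum_i(\alpha_\theta)_i\,k(\cdot,X_i)$. Up to a constant, minus twice the log marginal likelihood is
$$\ell(\theta)=Y^T\Gamma^{-1}Y+\log\det\Gamma .$$
The standard procedure (Rasmussen and Williams, 2006, Chapter 5) takes a minimizer $\hat\theta$ of $\ell$ over a class $\Theta$ and predicts with $\hat f=f_{\hat\theta}$. Throughout, $\hat\theta$ is any measurable global minimizer.

### 1.2 Measures of Performance

We use the losses
$$h^2(f,f_0)=\int \big((f-f_0)^2\wedge1\big)\,dG,\qquad \|f-f_0\|_n^2=\frac1n\sum_{i=1}^n(f-f_0)^2(X_i).$$
The first is equivalent to the squared Hellinger distance between the laws of a new observation. It also bounds, up to a constant, the squared $L_2(G)$-error of $f$ after clipping at any fixed level above $\|f_0\|_\infty$.

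Our benchmark is the *information rate* of a fixed model,
$$I_n(\theta)=\frac1n\,\mathrm E\,KL\big(N(\mathbf f_0,I),\,N(0,\Gamma)\big),\qquad \mathbf f_0=(f_0(X_i))_{i\le n}. \tag{1}$$
By the chain rule this is the average of the first $n$ Kullback-Leibler prediction errors, the criterion of Barron (1999) and Seeger et al. (2008). If $\Pi_k$ is the GP prior with kernel $k$, then Jensen's inequality gives, for every $\eta>0$,
$$I_n(k,1)\le\frac{\eta^2}2-\frac1n\log\Pi_k\big(f:\|f-f_0\|_{L_2(G)}\le\eta\big). \tag{2}$$

Van der Vaart and Van Zanten (2011) express the learning rate of a fixed prior through its concentration function $\phi_{f_0}(\eta)$, which bounds $-\log\Pi_k(\|f-f_0\|_\infty<2\eta)$. Their rate is the solution $\eta_n$ of $\phi_{f_0}(\eta_n)\le n\eta_n^2$, and (2) shows that $I_n(k,1)\le3\eta_n^2$. A procedure with risk of order $\inf_\theta I_n(\theta)$ therefore attains their rates for all priors in the class at once.

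### 1.3 Role of the Class of Kernels

Van der Vaart and Van Zanten (2011) also show that the choice of kernel is critical. Their bound for the Matérn prior is minimax only when its regularity equals that of $f_0$, and the squared exponential prior can learn at a logarithmic rate. Since the right kernel is unknown, one would like to search as large a class as possible.

Existing theory for marginal likelihood maximization is mostly concerned with a few hyperparameters. Szabó et al. (2013), Sniekers and Van der Vaart (2015) and Knapik et al. (2016) treat a scale or regularity parameter. Rousseau and Szabó (2017) give a general theorem under discretization and testing conditions, and apply it to low-dimensional hyperparameters. Hyperpriors on length scales give adaptation up to logarithmic factors (Van der Vaart and Van Zanten, 2009; Castillo and Randrianarisoa, 2024). Rosa (2025) obtains random design rates at low regularity for Sobolev-type kernels and series priors.

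Applications have gone further. Isotropic covariances are fitted nonparametrically in spatial statistics (Shapiro and Botha, 1991; Im et al., 2007; Reich and Fuentes, 2012; Wang and Ghosh, 2023), and spectral mixtures are fitted in machine learning (Wilson and Adams, 2013). Experiments show that the marginal likelihood can overfit in rich classes (Ober et al., 2021). To our knowledge, no prediction rate was available for its unpenalized maximizer over the infinite-dimensional classes considered here.

### 1.4 Contributions

We prove bounds of the form
$$\text{risk of }\hat f\ \le\ C\Big(\inf_{\theta\in\Theta}I_n(\theta)+\text{remainder}\Big).$$
For a fixed variance cap, and a covariate density bounded above and below on $[0,1]^d$, the results are as follows.

| Class of kernels | Noise variance | Remainder |
|---|---|---|
| Scale mixtures of squared exponentials | known or estimated | $(\log n)^3/n$ |
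| All isotropic, $d\ge2$ | known | $n^{-(d-1)/d}\log n$; exponent exact at the design points |
| All isotropic, $d\ge2$ | estimated | $n^{-(d-1)/(d+1)}(\log n)^2$ |
| All stationary | known | inconsistent at the design points |

Thus isotropy alone regularizes the marginal likelihood when $d\ge2$, and the exponents improve with the dimension. No smoothness, monotonicity or band limit is imposed on the spectral measure.

The results concern the posterior mean. We make no claim about the spread of the plug-in posterior, the untruncated $L_2(G)$-loss, or the cost of finding a global maximizer. The lower bounds are for the design points and known noise variance only.

Several ingredients are classical. We combine affinities with code lengths as in Barron and Cover (1991). Random sparsification is Maurey's method (Pisier, 1981), used for penalized likelihood by Barron et al. (2008). Moment matching follows Ghosal and Van der Vaart (2001), and our first-order condition is an analogue of the one in Lindsay (1983). Polyanskiy and Wu (2020) describe a related self-regularization in mixture density estimation. The new steps are an exponential inequality by which the marginal likelihood controls the error at new covariates (Proposition 9), and a sparsification of the maximizer whose cost is paid by the likelihood itself (Section 4.4).

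### 1.5 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\preceq$ for the semidefinite order. The reproducing kernel Hilbert space of $k$ is $\mathbb H_k$, with norm $\|\cdot\|_k$. We put $\rho(z)=z^2\wedge1$, and note that $\rho(y+z)\le2\rho(y)+2z^2$.

A function on $[0,1]^d$ is *$\beta$-regular* if it belongs to both the Hölder space $C^\beta$ and the Sobolev space $H^\beta$. Constants $c,C>0$ may change from line to line, and $a\lesssim b$ means $a\le Cb$.

## 2. General Results

Fix $0<\gamma\le1\le V$ and put $M=1+\log V$. We consider models with a measurable kernel and
$$\sup_xk(x,x)\le V,\qquad \gamma\le v\le V. \tag{3}$$

Let $\delta=(nV)^{-3}$. Define $N(\Theta)$ as the least size of a set $\Theta_0\subset\Theta$ with the following property. There is a set $\mathcal D\subset\mathcal X^2$ containing the diagonal, with $(G\times G)(\mathcal D)\ge1-\delta$, such that every $(k,v)\in\Theta$ has some $(k_0,v_0)\in\Theta_0$ with $|v-v_0|\le\delta$ and $\sup_{\mathcal D}|k-k_0|\le\delta$.

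**Theorem 1** *If the elements of $\Theta$ satisfy (3), then for every $G$ and every bounded $f_0$,*
$$\mathrm E\,h^2(\hat f,f_0)\le C\Big(\inf_{\theta\in\Theta}I_n(\theta)+\frac{M(1+\log N(\Theta))+\|f_0\|_\infty^2}{n}\Big),$$
*where $C$ depends only on $\gamma$. If $v=1$ throughout $\Theta$, the same bound holds for $\mathrm E\|\hat f-f_0\|_n^2$.*

The kernels need not share eigenfunctions, and no regularity of the sample paths or of $f_0$ is assumed. For a family indexed by $[0,1]^p$ that is Lipschitz in the uniform norm, with a constant polynomial in $n$, we have $\log N(\Theta)\lesssim p\log(nV)$.

## 3. Results for Concrete Classes

We consider three nonparametric classes. In this section the noise variance is either *known*, meaning $v=1$, or *estimated*, meaning that $v$ ranges over $[\gamma,V]$.

### 3.1 Mixtures of Squared Exponential Kernels

Split the covariate into $q$ Euclidean blocks $x=(x_1,\dots,x_q)$. Let $\mathcal M_q$ consist of all kernels
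$$k(x,x')=\int\exp\Big(-\sum_{l=1}^qa_l|x_l-x_l'|^2\Big)\,d\nu(a),$$
where $\nu$ is a measure on $[0,\infty]^q$ of mass at most $V$, and $\infty\cdot0=0$. A minimizer of $\ell$ exists by compactness.

The class $\mathcal M_1$ contains every continuous radial kernel of variance at most $V$ that is positive definite in all dimensions (Schoenberg, 1938). This includes the Matérn, rational quadratic and squared exponential kernels, with all length scales. With one block per coordinate, the class also contains their sums and products over subsets of the variables, subject to the cap.

Choose $R\ge2$ such that, for independent $X,X'\sim G$, with probability at least $1-\delta$ all the numbers $|X_l-X_l'|^2$ lie in $\{0\}\cup[1/R,R]$. Such an $R$ exists for every $G$.

**Lemma 2** *If the kernel ranges over $\mathcal M_q$, then $\log N(\Theta)\le C_q(\log nV)^{q+1}(\log R)^q$.*

Inserting this in Theorem 1 gives the next result.

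**Theorem 3** *Let the kernel range over $\mathcal M_q$, with known or estimated noise variance. Then*
$$\mathrm E\,h^2(\hat f,f_0)\le C\Big(\inf_{k\in\mathcal M_q}I_n(k,1)+\frac{M(\log nV)^{q+1}(\log R)^q+\|f_0\|_\infty^2}{n}\Big).$$
*The constant depends only on $\gamma$ and $q$, and not on the dimensions of the blocks.*

**Corollary 4** *Fix $V$ and $\gamma$, and let $G$ have a bounded density on $[0,1]^d$.*

1. *If $q=1$ and $f_0$ is $\beta$-regular for some $\beta>0$, then $\mathrm E\,h^2(\hat f,f_0)\lesssim n^{-2\beta/(2\beta+d)}$.*
2. *If $q=d$ and $f_0$ is a finite sum of functions, the $s$th being a $\beta_s$-regular function of $d_s$ of the coordinates, then $\mathrm E\,h^2(\hat f,f_0)\lesssim\max_sn^{-2\beta_s/(2\beta_s+d_s)}$.*

These are the minimax rates. The estimator uses neither the regularities nor the additive structure.

### 3.2 All Isotropic Kernels

Let $d\ge2$ and $\Omega(u)=\mathrm E\cos(uU_1)$, for $U$ uniform on the unit sphere of $\mathbb R^d$. Put
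$$k_\omega(x,x')=\Omega(\omega|x-x'|)\quad(0\le\omega<\infty),\qquad k_\infty(x,x')=1\{x=x'\}.$$
Let $\mathcal I_d$ consist of all kernels $k_\nu=\int k_\omega\,d\nu(\omega)$, with $\nu$ a measure on $[0,\infty]$ of mass at most $V$. By Schoenberg (1938), this class contains every continuous isotropic covariance function on $\mathbb R^d$ of variance at most $V$. The Bessel function estimate
$$|\Omega(u)|\le C_d\,u^{-(d-1)/2} \tag{4}$$
shows that $k_\omega\to k_\infty$ pointwise. Hence a minimizer of $\ell$ exists.

In this subsection $G$ has a density on $[0,1]^d$ that is bounded above and away from zero. Constants may depend on $d$, $V$, $\gamma$, the bounds on the density, and an upper bound on $\|f_0\|_\infty$.

**Theorem 5** *Under these assumptions, let the kernel range over $\mathcal I_d$.*

*(i) If the noise variance is known, then*
$$\mathrm E\,h^2(\hat f,f_0)+\mathrm E\|\hat f-f_0\|_n^2\lesssim\inf_{k\in\mathcal I_d}I_n(k,1)+n^{-(d-1)/d}\log n .$$

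*(ii) If it is estimated, then*
$$\mathrm E\,h^2(\hat f,f_0)\lesssim\inf_{k\in\mathcal I_d}I_n(k,1)+n^{-(d-1)/(d+1)}(\log n)^2 .$$

The exponent in (i) has a simple interpretation. A sample of size $n$ resolves frequencies up to about $n^{1/d}$. These fall into $n^{1/d}$ spherical shells of unit thickness. Each shell has a free variance, with which it fits about one degree of freedom of noise. The main work in the proof is to show that the unrestricted higher frequencies cost no more than this, up to a logarithm.

This amount of overfitting does occur, whatever the response function.

**Theorem 6** *In the setting of Theorem 5(i), for every bounded $f_0$ and all sufficiently large $n$,*
$$\mathrm E\|\hat f-f_0\|_n^2\ge c\,n^{-(d-1)/d}(\log n)^{-1/d}.$$

**Corollary 7** *In the setting of Theorem 5, let $f_0$ be $\beta$-regular.*

1. *If the noise variance is known and $\beta<d(d-1)/2$, both risks are $O(n^{-2\beta/(2\beta+d)})$.*
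2. *If it is known and $\beta\ge d(d-1)/2$, then $\mathrm E\|\hat f-f_0\|_n^2=n^{-(d-1)/d+o(1)}$.*
3. *If it is estimated and $\beta<d(d-1)/4$, then $\mathrm E\,h^2(\hat f,f_0)=O(n^{-2\beta/(2\beta+d)})$.*

We do not know whether the exponent in Theorem 5(ii) is exact.

### 3.3 All Stationary Kernels

Now consider all continuous stationary kernels of variance at most $V$, and take $v=1$. The infimum of $\ell$ need not be attained. We therefore let $\hat K$ minimize $\ell$ over the closure of the corresponding set of $n\times n$ matrices, and define the fit at the design points by $\hat K(\hat K+I)^{-1}Y$. This covers every limit point of a minimizing sequence.

**Theorem 8** *If $d\ge1$, $G$ has a density on $[0,1]^d$ and $f_0$ is bounded, then this fit satisfies $\liminf_n\mathrm E\|\hat f-f_0\|_n^2\ge1$.*

On the line, every stationary kernel is isotropic. The condition $d\ge2$ in Theorem 5(i) is therefore necessary.

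## 4. Proofs

Let $X_{n+1},\dots,X_{2n}$ be further independent covariates. A bar denotes a matrix formed on all $2n$ points, as in $\bar\Gamma=\bar K+vI$. For $a\in\mathbb R^n$ we put $\bar a=(a,0)\in\mathbb R^{2n}$. Define
$$J(\theta)=\ell(\theta)-|\varepsilon|^2,\qquad \mathcal L(\theta,g)=|\alpha_\theta-\varepsilon|^2+\sum_{i=n+1}^{2n}\rho\big((f_\theta+g-f_0)(X_i)\big),$$
and $\mathcal L(\theta)=\mathcal L(\theta,0)$. If $v=1$, then $f_\theta-f_0$ equals $\varepsilon-\alpha_\theta$ at the design points. All our upper bounds thus follow from bounds on $\mathrm E\mathcal L(\hat\theta)/n$.

The variable $e^{-J/2}$ is the ratio of the marginal likelihood to the true likelihood. Hence $\mathrm EJ=2nI_n$ and $\mathrm Ee^{-J/2}=1$, so that
$$\mathrm EJ(\theta)_+\le2nI_n(\theta)+2. \tag{5}$$

We repeatedly use the following consequence of Laurent and Massart (2000, Lemma 1). For a fixed matrix $A\succeq0$,
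$$\mathrm P\big(\varepsilon^TA\varepsilon>2\operatorname{tr}A+3\|A\|t\big)\le e^{-t}. \tag{6}$$

### 4.1 Proof of Theorem 1

Constants in this subsection depend only on $\gamma$. For $z>0$ and a positive definite matrix $\Gamma$, let
$$b(z)=\log\frac{(1+z)^2}{4z},\qquad B(\Gamma)=\operatorname{tr}b(\Gamma),\qquad \mathcal B(\theta)=\mathrm EB(\Gamma).$$
With $u=(z-1)/(z+1)$ we have $b(z)=-\log(1-u^2)\ge u^2$. It follows that
$$\rho(z-1)\le9b(z),\qquad\text{and}\qquad 1+\log z\lesssim b(z)\ \text{ for }z\ge2. \tag{7}$$

The proof rests on an inequality for a single model.

**Proposition 9** *Let $\theta$ satisfy (3) and let $t\ge1$. With probability at least $1-Ce^{-t}$, simultaneously for all $g\in\mathbb H_k$,*
$$c\big(\mathcal B(\theta)+\mathcal L(\theta,g)\big)\le J(\theta)+n\|g\|_n^2+\|g\|_k^2+CMt .$$

We prepare for it with two lemmas.

**Lemma 10** *For $t\ge1$, with probability at least $1-4e^{-t}$,*
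$$\tfrac12\mathcal B(\theta)-CMt\le B(\Gamma)\le B(\bar\Gamma)\le C(\mathcal B(\theta)+Mt).$$

**Proof** Form $\Gamma$ on any number $m$ of points. Let $\Delta_i$ be the decrease of $B(\Gamma)$ when row and column $i$ are deleted. Let $Z$ have the spectral distribution of $\Gamma$ at the $i$th coordinate vector, so that $\mathrm E_iF(Z)=F(\Gamma)_{ii}$, and put $U=(Z-1)/(Z+1)$.

Since $B(\Gamma)=2\log\det\frac{I+\Gamma}2-\log\det\Gamma$, Cramer's rule gives
$$\Delta_i=\log\frac{\mathrm E_i(1/Z)}{(1-\mathrm E_iU)^2}.$$
We have $1+U\ge\gamma$ and
$$(1-U)^2\le\frac1Z=1-2U+\frac{2U^2}{1+U}.$$
Therefore
$$0\le\Delta_i\le\log\Big(1+\frac{2\,\mathrm E_iU^2}{\gamma(1-\mathrm E_iU)^2}\Big).$$
Jensen's inequality gives $1-\mathrm E_iU\ge2/(1+2V)$, so $\Delta_i\le CM$.

If $\mathrm E_iU\le1/2$, then $\Delta_i\le(8/\gamma)\mathrm E_ib(Z)$. Otherwise $\mathrm E_ib(Z)\ge1/4$. Using Jensen's inequality and $\log\frac{1+z}2\le b(z)+\log2$, we then get
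$$\Delta_i\le\log(3/\gamma)+2\,\mathrm E_i\log\frac{1+Z}2\le C\,\mathrm E_ib(Z).$$
Summing over $i$ shows that $\sum_i\Delta_i\le aB(\Gamma)$, for some $a=a(\gamma)\ge1$.

We now apply Boucheron et al. (2009, Theorem 1). Suppose $F\ge0$ is a function of independent variables, $F_i$ does not depend on the $i$th variable, $0\le F-F_i\le1$, and $\sum_i(F-F_i)\le aF$ with $a\ge1$. Then
$$\mathrm P(|F-\mathrm EF|\ge u)\le2\exp\Big(-\frac{u^2}{2a\mathrm EF+au}\Big).$$
Take $F=B(\Gamma)/(CM)$ and write $\mathcal B_m=\mathrm EB(\Gamma)$. With probability at least $1-2e^{-t}$, we obtain $|B(\Gamma)-\mathcal B_m|\le\mathcal B_m/2+CMt$. We use this for $m=n$ and $m=2n$.

Finally, exchangeability gives $m(\mathcal B_m-\mathcal B_{m-1})\le a\mathcal B_m$. Hence $\mathcal B_{2n}\le e^{2a}\mathcal B_n$ if $n\ge2a$. For smaller $n$, the bound $\Delta_i\le CM$ gives $\mathcal B_{2n}\le CM$. ■

Decompose $\bar\Gamma-I=H+L$ spectrally, where $H$ carries the eigenvalues exceeding 1. Then $\|L\|\le1$, and (7) yields
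$$\operatorname{rank}H+\log\det(I+H)+\operatorname{tr}L^2\lesssim B(\bar\Gamma). \tag{8}$$
Write $|z|_H^2=z^T(I+H)^{-1}z$.

**Lemma 11** *For $t\ge1$, with probability at least $1-e^{-t}$, every $z\in\mathbb R^{2n}$ satisfies*
$$\sum_{i>n}\rho(z_i-f_0(X_i))\lesssim\sum_{i\le n}\rho(z_i-f_0(X_i))+|z|_H^2+B(\bar\Gamma)+t .$$

**Proof** Condition on the $2n$ points, and exchange $X_i$ and $X_{n+i}$ independently with probability $1/2$. This preserves the joint law and merely permutes the coordinates of $H$.

Consider the ellipsoid $\mathcal E=\{|z|_H\le1\}$. Its projection on the range of $H$ contains the unit ball of that range. By comparison of volumes, the projection has a 1-net of size at most $3^{\operatorname{rank}H}\det(I+H)^{1/2}$. The orthogonal component of any point of $\mathcal E$ has length at most 1. By (8), $\mathcal E$ thus has a Euclidean 2-net $\mathcal N$ with $\log|\mathcal N|\lesssim B(\bar\Gamma)$. We choose it before the exchanges.

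For $a,a'\in[0,1]$,
$$\tfrac12e^{(a'-3a)/2}+\tfrac12e^{(a-3a')/2}\le1,$$
because the left side is convex and the inequality holds at the four corners. So for a fixed vector, with probability at least $1-e^{-u}$, the sum over the second half is at most three times the sum over the first half, plus $2u$.

Apply this to all points of $2^j\mathcal N$, for $j\ge0$, with $u=\log|\mathcal N|+j+1+t$. Given $z$, take the least $j\ge0$ with $2^j\ge|z|_H$. Then $z$ is within distance $2^{j+1}$ of $2^j\mathcal N$. The inequality $\rho(y+w)\le2\rho(y)+2w^2$, used on both halves, finishes the proof. ■

**Proof [Proposition 9]** Given the covariates, the formula for the affinity of two normal laws gives
$$\mathrm E\big(e^{-J/4}\mid X\big)=\exp\Big(-\tfrac14\mathbf f_0^T(I+\Gamma)^{-1}\mathbf f_0-\tfrac14B(\Gamma)\Big).$$
Also $(I+\Gamma)^{-1}\succeq(\gamma/2)\Gamma^{-1}$. Put $D=\mathbf f_0^T\Gamma^{-1}\mathbf f_0+\mathcal B(\theta)+Mt$. By Markov's inequality and Lemma 10, outside an event of probability $5e^{-t}$,
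$$cD\le J+CMt,\qquad B(\Gamma)\le B(\bar\Gamma)\lesssim D. \tag{9}$$
Each use of (6) or Lemma 11 below discards a further event of probability at most $e^{-t}$.

First, $\alpha_\theta-\varepsilon=\Gamma^{-1}\mathbf f_0-(I-\Gamma^{-1})\varepsilon$, and $(1-1/z)^2\lesssim b(z)\wedge1$ for $z\ge\gamma$. Thus (6) gives
$$|\alpha_\theta-\varepsilon|^2\lesssim D. \tag{10}$$

Next let $z=(\bar\Gamma-I)\bar\alpha_\theta$. Its first half is $\mathbf f_0+\varepsilon-\alpha_\theta$, and its second half is $(f_\theta(X_i))_{i>n}$. Let $A$ be the upper left $n\times n$ block of $H+L^2$. Then
$$|z|_H^2\le Y^T\Gamma^{-1}A\Gamma^{-1}Y .$$
Comparing eigenvalues shows that $H+L^2\preceq\bar\Gamma/\gamma$. Hence
$$\Gamma^{-1}A\Gamma^{-1}\preceq\gamma^{-1}\Gamma^{-1}\preceq\gamma^{-2}I .$$
Treating the contributions of $H$ and $L^2$ separately, the trace of this matrix is at most $\gamma^{-2}(\operatorname{rank}H+\operatorname{tr}L^2)$. Splitting $Y=\mathbf f_0+\varepsilon$ and using (6), (8) and (9), we find $|z|_H^2\lesssim D$.

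Finally, let $w=(g(X_i))_{i\le2n}$ for $g\in\mathbb H_k$. Since $\bar K\preceq2(I+H)$, we have $|w|_H^2\le2\|g\|_k^2$. Lemma 11 applied to $z+w$, together with (10), gives
$$\mathcal L(\theta,g)\lesssim D+n\|g\|_n^2+\|g\|_k^2 .$$
The assertion follows from (9). ■

Consider a countable set of models satisfying (3), with weights $\lambda(\theta)\ge0$ such that $\sum_\theta e^{-\lambda(\theta)}\le1$. Apply Proposition 9 with $t+\lambda(\theta)$ in place of $t$, take a union bound, and integrate over $t$. This produces a random variable $\zeta\ge0$ with $\mathrm E\zeta\le CM$ such that, for all these models and all $g\in\mathbb H_k$,
$$c\big(\mathcal B(\theta)+\mathcal L(\theta,g)\big)\le J(\theta)+n\|g\|_n^2+\|g\|_k^2+CM\lambda(\theta)+\zeta. \tag{11}$$

**Proof [Theorem 1]** Use (11) on $\Theta_0$, with $\lambda=\log N(\Theta)$ and $g=0$. Suppose all pairs of the $2n$ covariates lie in $\mathcal D$, and let $\theta_0\in\Theta_0$ approximate $\hat\theta$. The two matrices $\Gamma$ differ by at most $2n\delta$ in norm, and both are at least $\gamma I$. Consequently
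$$|J(\hat\theta)-J(\theta_0)|\lesssim n\delta(|Y|^2+n),\qquad|\alpha_{\hat\theta}-\alpha_{\theta_0}|\lesssim n\delta|Y| .$$
The vectors of predictions at the new points differ by at most $Cn^2V\delta|Y|$. Since $J(\hat\theta)\le J(\theta)$ for every $\theta\in\Theta$, we obtain
$$c\,\mathcal L(\hat\theta)\le J(\theta)_++CM\log N(\Theta)+\zeta+C(1+|Y|^2/n).$$

The excluded event depends only on the covariates and has probability at most $4n^2\delta$. Since always $\mathcal L(\hat\theta)\lesssim n+|Y|^2+|\varepsilon|^2$, it contributes at most $C(1+\|f_0\|_\infty^2)$ to the expectation. Now use (5). ■

### 4.2 Proofs for Section 3.1

**Proof [Lemma 2]** For $s/2\le r\le s$ and finite $a$,
$$e^{-ar}=\sum_{i\ge0}e^{-as}\frac{(as)^i}{i!}(1-r/s)^i .$$
The sum of the first $p$ terms is a polynomial in $r$ with values in $[0,1]$. Its error is at most $2^{-p}$, uniformly in $a$. For $a=\infty$ use the zero polynomial.

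Partition $\{0\}\cup[1/R,R]$ into the point 0 and $O(\log R)$ such intervals. Take products over the blocks and integrate over $\nu$. Each kernel is then within $qV2^{-p}$ of a function bounded by $V$ in a fixed linear space of dimension at most $(Cp\log R)^q$.

Choose $p\le C_q\log(nV)$ so that the error is at most $\delta/4$. A ball of radius $V$ in a normed space of dimension $m$ has a $\delta/4$-net of size at most $(12V/\delta)^m$. Moving the centers into the class doubles the total radius to $\delta$. A grid for $v$ adds $O(\log nV)$ to the entropy. ■

**Proof [Corollary 4]** With a bounded density we may take $R\lesssim(nV)^6$, so the remainder in Theorem 3 is $O((\log n)^{2q+1}/n)$.

For a $\beta$-regular function of $d$ variables and the Matérn prior of regularity $\beta$, Lemmas 3 and 4 of Van der Vaart and Van Zanten (2011) give
$$-\log\Pi(\|f-f_0\|_\infty<\eta)\lesssim\eta^{-d/\beta},\qquad 0<\eta<1 .$$
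Rescaling the prior to meet the cap changes only the constant. By (2),
$$I_n(k,1)\lesssim n^{-2\beta/(2\beta+d)}. \tag{12}$$
For the second assertion, take a sum of independent Matérn processes, one for each summand, and multiply the small ball probabilities. ■

### 4.3 Auxiliary Results for Isotropic Kernels

The first lemma says that the residuals of the fit have no excess energy at any frequency.

**Lemma 12** *For fixed $v$, let $\hat K$ minimize $\ell$ over a convex set of positive semidefinite matrices, and let $\alpha=(\hat K+vI)^{-1}Y$. If the set contains $VK$, where $K$ has unit diagonal, then*
$$\alpha^TK\alpha\le n/v+\alpha^T\hat K\alpha\le(n+|Y|^2)/v .$$

**Proof** The derivative of $\ell$ in the direction $VK-\hat K$ is nonnegative. That is,
$$\alpha^T(VK-\hat K)\alpha\le\operatorname{tr}\big((\hat K+vI)^{-1}(VK-\hat K)\big)\le Vn/v .$$
Use $V\ge1$ and $\alpha^T\hat K\alpha\le Y^T(\hat K+vI)^{-1}Y$. ■

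From here on, constants and assumptions are as in Section 3.2. The $j$th *shell* is the frequency interval $[j-1,j)$. Write $\nu_j$ for its mass and $m_j=j^{d-1}$. Let $T_\nu$ be the integral operator of $k_\nu$ on $L_2(G)$. The mass at $\infty$ does not contribute to it.

**Lemma 13** *We have*
$$\|T_\nu\|\lesssim\sup_j\frac{\nu_j}{m_j},\qquad\operatorname{tr}T_\nu^2\gtrsim\sum_j\frac{\nu_j^2}{m_j}.$$
*If $\nu$ is a fixed probability measure on $[0,\infty)$, then with probability at least $1-5n^{-28}$,*
$$\|\bar K_\nu\|\lesssim n\|T_\nu\|+\log n .$$

**Proof** Let $\mu$ be the rotation invariant measure on $\mathbb R^d$ whose radial part is $\nu$ restricted to $[0,\infty)$. A unit ball meets at most three shells, and contains a fraction $O(1/m_j)$ of any sphere in shell $j$. So its $\mu$-measure is at most $C\sup_j\nu_j/m_j$.

Let $\chi$ be smooth, compactly supported and equal to 1 on the cube. For $u$ supported in the cube we have $u=u\chi$, so the Fourier transforms satisfy $|\hat u|^2\lesssim|\hat u|^2*|\hat\chi|$. As $\hat\chi$ decreases rapidly, Plancherel's theorem gives
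$$\int|\hat u|^2\,d\mu\lesssim\sup_j\frac{\nu_j}{m_j}\int u^2 .$$
Since the density of $G$ is bounded, the first claim follows.

The Fourier transform of the indicator of the cube is bounded away from zero on $[-1,1]^d$. With $Q$ ranging over the cubes of the unit lattice, the lower bound on the density therefore gives
$$\operatorname{tr}T_\nu^2\gtrsim\iint\big|\hat 1_{[0,1]^d}(s-s')\big|^2\,d\mu(s)\,d\mu(s')\gtrsim\sum_Q\mu(Q)^2 .$$
Shell $j$ meets $O(m_j)$ of these cubes. The second claim follows by the Cauchy-Schwarz inequality within each shell.

For the last claim, truncate the Mercer expansion of $k_\nu$ after $p=n^{30}$ terms. The matrix of the remainder has diagonal entries at most 1, and its off-diagonal part has expected squared Frobenius norm at most $4n^2/p$. Its norm is thus at most 2, except with probability $4n^{-28}$.

To the leading part we apply the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). For independent $p\times p$ matrices $0\preceq A_i\preceq I$, and $u\ge m=\|\sum\mathrm EA_i\|$, it gives $\mathrm P(\|\sum A_i\|\ge u)\le p(em/u)^u$. Let the $A_i$ be the outer products of the truncated feature vectors, and take $u=\max(2e^2n\|T_\nu\|,60\log n)$. ■

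Call shell $j$ *heavy* if $\nu_j>m_j/n$, and *light* otherwise. Let $\nu'\le\nu$ be obtained by scaling each heavy shell down to mass $m_j/n$. Put
$$S(\nu)=\sum_j\frac{(n\nu_j')^2}{m_j},\qquad\tau(\nu)=\nu'([0,\infty]).$$

**Lemma 14** *For $k_\nu\in\mathcal I_d$ and $v\in[\gamma,V]$ we have $\mathcal B(k_\nu,v)\gtrsim S(\nu)$. Moreover, $\mathcal B(k_\nu,1)\gtrsim n\tau(\nu)^2$.*

**Proof** We start with a general observation. Let a kernel have diagonal at most $V$ and an operator $T$ with $n\|T\|\le C$. Let $A=K+(v-1)I$. Sorting the terms of $\operatorname{tr}A^3$ by the number of distinct indices gives
$$\mathrm E\operatorname{tr}A^3\le\Lambda\,\mathrm E\operatorname{tr}A^2,\qquad\Lambda=6V+n\|T\| .$$
For $x\ge-1$ we have $x^2-x^3/(2\Lambda)\le8\Lambda^2\rho(x)$. Hence
$$\mathrm E\operatorname{tr}\rho(A)\gtrsim\mathrm E\operatorname{tr}A^2=n\,\mathrm EA_{11}^2+n(n-1)\operatorname{tr}T^2 . \tag{13}$$

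By Lemma 13, this applies to $k_{\nu'}$. For $v=1$, monotonicity of eigenvalues and (7) give
$$9\mathcal B(k_\nu,1)\ge\mathrm E\operatorname{tr}\rho(K_\nu)\ge\mathrm E\operatorname{tr}\rho(K_{\nu'})\gtrsim n\tau(\nu)^2 .$$

For general $v$, write $\mathcal B=\mathcal B(k_\nu,v)$. Let $(\mu_l,e_l)$ be the eigenpairs of $T_\nu$, in decreasing order, and let $p$ be the number of $l$ with $n\mu_l>4$.

The kernel $k_1=(4/n)\sum_{l\le p}e_l\otimes e_l$ is dominated by $k_\nu$. Its matrix has rank at most $p$, with $\mathrm E\operatorname{tr}K_1=4p$ and $\mathrm E\operatorname{tr}K_1^2\le(4V+16)p$. Eigenvalues not exceeding 2 contribute at most $2p$ to the trace. By the Cauchy-Schwarz inequality, the expected number of eigenvalues exceeding 2 is at least $p/(V+4)$. Since $\Gamma\succeq K_1$, it follows that $p\lesssim\mathcal B$.

Now apply (13) to the kernel $k_\nu-\sum_{l\le p}\mu_le_l\otimes e_l$. The resulting matrix $A$ differs from $\Gamma-I$ by a matrix of rank at most $p$. Since $\rho$ has total variation 2, interlacing shows that $\operatorname{tr}\rho(A)\le\operatorname{tr}\rho(\Gamma-I)+2p$. Therefore $\sum_{l>p}(n\mu_l)^2\lesssim\mathcal B$, and altogether $\sum_l\rho(n\mu_l)\lesssim\mathcal B$.

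Finally, $T_{\nu'}\preceq T_\nu$ and $n\|T_{\nu'}\|\le C$. By Lemma 13,
$$\sum_l\rho(n\mu_l)\gtrsim n^2\operatorname{tr}T_{\nu'}^2\gtrsim S(\nu).\qquad■$$

### 4.4 Proof of Theorem 5

We replace the maximizer by a random model with few spectral atoms and apply (11) to that model. The cost of the replacement is absorbed by the term $\mathcal B$ on the left of (11).

We may assume that $n$ is large. Write $\hat\theta=(k_{\hat\nu},\hat v)$ and $\alpha=\alpha_{\hat\theta}$. Put $W=\lceil n^{1/d}\rceil$ in case (i), and $W=\lceil n^{2/(d+1)}\rceil$ in case (ii).

*Step 1: a bound for single frequencies.* Let $\mathcal W$ consist of $\infty$ and the multiples of $n^{-6}$ in $[0,n^{16})$. Put $m(\omega)=m_j$ on shell $j$, $m(\infty)=\infty$, and $\bar m(\omega)=m(\omega)\wedge m_W$.

Let $\mathcal A$ be the event on which the following three statements hold:

- $|\varepsilon|^2\le5n$;
- all distances between the $2n$ covariates are at least $n^{-4}$;
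- $\|\bar K_\omega\|\le C(n/m(\omega)+\log n)$ for every $\omega\in\mathcal W$.

By (6) and Lemma 13, $\mathrm P(\mathcal A^c)\lesssim n^{-6}$. Since $\mathcal L(\hat\theta)\lesssim n+|\varepsilon|^2$, the complement contributes $O(1)$ to $\mathrm E\mathcal L(\hat\theta)$. We work on $\mathcal A$ from now on.

In case (i) put $\xi=1$. In case (ii) put
$$\xi=1+n^{-2}\max_{\omega\in\mathcal W,\ \omega<\infty}m(\omega)\,|(\bar K_\omega-I)\bar\varepsilon|^2 .$$
By (4),
$$m(\omega)\|\bar K_\omega-I\|_F^2\lesssim\sum_{i\ne j}|X_i-X_j|^{-(d-1)},$$
and the right side has expectation $O(n^2)$. So (6) and a union bound, conditionally on the covariates, give $\mathrm E\xi\lesssim\log n$.

We claim that for every $\omega\in\mathcal W$,
$$|(\bar K_\omega-I)\bar\alpha|^2\lesssim\frac{\xi n^2}{\bar m(\omega)}+(\log n)^2|\alpha-\varepsilon|^2. \tag{14}$$
Indeed, $|\alpha|^2\lesssim n$, and Lemma 12 gives
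$$|\bar K_\omega\bar\alpha|^2\le\|\bar K_\omega\|\,\alpha^TK_\omega\alpha\lesssim n^2/m(\omega)+n\log n .$$
This suffices if $\bar m(\omega)\le n/\log n$, which always holds in case (i). Otherwise $\|\bar K_\omega\|\lesssim\log n$, and (14) follows by writing $\alpha=\varepsilon+(\alpha-\varepsilon)$.

Put $\Delta=\xi W\log n$. We shall prove, for every $\theta\in\Theta$, that
$$c\,\mathcal L(\hat\theta)\le J(\theta)_++C\Delta+\zeta, \tag{15}$$
where $\zeta\ge0$ and $\mathrm E\zeta\le C$. By (5), this implies both parts of the theorem. If $\xi>n$, then (15) is trivial, because $\mathcal L(\hat\theta)\lesssim n$. So assume $\xi\le n$.

*Step 2: sparsification.* Round the frequencies of $\hat\nu$ below $n^{16}$ down to $\mathcal W$, and move the remaining mass to $\infty$. Call the result $\nu$. By (4) and the separation of the covariates, the kernel changes by $O(n^{-6})$ on the sample.

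Put $S=S(\nu)+n\tau(\nu)^2$ in case (i), and $S=S(\nu)$ in case (ii). By Lemma 14,
$$\mathcal B(k_\nu,\hat v)\gtrsim S. \tag{16}$$
We modify $\nu$ in three stages.

(a) On each heavy shell, use Carathéodory's theorem to replace $\nu$ by a measure on at most $p=\lceil C\log n\rceil$ of its atoms, with the same moments of orders $0,\dots,p-1$. The $p$th derivative of $\omega\mapsto k_\omega(x,x')$ is bounded by $d^{p/2}$. By Taylor's theorem the kernel changes uniformly by at most $2Vd^{p/2}/p!\le n^{-6}$. A heavy shell $j$ contributes $m_j\ge j$ to $S$, so there are at most $\sqrt{2S}$ heavy shells.

(b) Divide the rest of $\nu$ into groups. Each light shell $j\le W$ is one group. The light shells $j>W$, together with $\infty$, form a last group. For a group $a$, let $\tau_a$ be its mass and $\bar m_a$ the common value of $\bar m$ on it. Discard groups of mass zero, and put
$$x_a=\frac{n\tau_a}{\sqrt{\bar m_a}},\qquad p_a=\Big\lceil x_a\sqrt{\xi/\log n}\,\Big\rceil .$$
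Independently for each group, draw $p_a$ independent frequencies from the normalized restriction of $\nu$, and give each the weight $\tau_a/p_a$. This is an unbiased replacement. We write $\mathrm E_*$ for expectation over these draws.

(c) Round all weights down to multiples of $n^{-8}$, and round $\hat v$ towards 1 to such a multiple. There are $O(n^2)$ atoms, so the kernel changes uniformly by $O(n^{-6})$.

Call the resulting model $\theta^*=(k^*,v^*)$. It satisfies (3).

*Step 3: the cost.* By the Cauchy-Schwarz inequality, the $x_a$ of the shells $j\le W$ sum to at most $\sqrt{WS}$. For the last group, $x_a\le\sqrt{Wn}\,\tau(\nu)\le\sqrt{WS}$ in case (i), because $W^d\ge n$. In case (ii), $x_a\le VW$, because $W^{d+1}\ge n^2$. Put $P=\sqrt{S\Delta}+\Delta$. In both cases
$$\sum_a\frac{\xi x_a^2}{p_a}+\sum_ap_a\log n\lesssim\sqrt{\xi\log n}\sum_ax_a+W\log n\lesssim P. \tag{17}$$

Consider the deterministic set of all models satisfying (3) whose atoms lie in $\mathcal W$, and whose weights and noise variance are multiples of $n^{-8}$. At most $n^{C(s+1)}$ of them have $s$ atoms. So (11) holds on this set with $\lambda=C'(s+1)\log n$, and this defines $\zeta$. By (a) and (17),
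$$\lambda(\theta^*)\lesssim\sqrt S(\log n)^2+P\lesssim P. \tag{18}$$

Let $r=(\bar\Gamma_{\theta^*}-\bar\Gamma_{\hat\theta})\bar\alpha$. Unbiasedness and the rounding bounds give $|\mathrm E_*r|\lesssim n^{-4}$. Subtracting $I$ from $\bar K_\omega$ does not affect the variance of a draw, so (14) yields
$$\mathrm E_*|r|^2\lesssim1+\sum_a\frac{\tau_a^2}{p_a}\Big(\frac{\xi n^2}{\bar m_a}+(\log n)^2|\alpha-\varepsilon|^2\Big).$$
Here $\sum_a\tau_a\le V$, and
$$\tau_a/p_a\le\sqrt{m_W\log n}/n\lesssim n^{-2/(d+1)}\sqrt{\log n}.$$
Therefore, with a deterministic $o(1)$ term,
$$\mathrm E_*|r|^2\le CP+o(1)\,\mathcal L(\hat\theta). \tag{19}$$

The function $\Gamma\mapsto B(\Gamma)+\|\Gamma\|_F^2$ is convex. This is because $-\log\det\Gamma$ is convex, and the second derivative of $2\log\det(I+\Gamma)$ in a direction $A$ is at least $-2\|A\|_F^2$.

Apply Jensen's inequality to stage (b), with the matrices formed on a fresh sample of $n$ covariates, and then average over that sample. By Lemma 13, $\mathrm E\|K_\omega-I\|_F^2\lesssim n^2/m(\omega)$. Thus stage (b) lowers $\mathcal B$ on average by at most $C\sum_ax_a^2/p_a$. Stages (a) and (c) change it by $O(1)$, since $b$ is Lipschitz on $[\gamma,\infty)$. From (16) and (17) we get
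$$\mathrm E_*\mathcal B(\theta^*)\ge cS-CP. \tag{20}$$

*Step 4: conclusion.* Write $\Gamma_*$ and $\alpha_*$ for the matrix and coefficient vector of $\theta^*$, and $r_1$ for the first half of $r$. Then $Y=\Gamma_*\alpha-r_1$, so that
$$\alpha-\alpha_*=\Gamma_*^{-1}r_1,\qquad Y^T\Gamma_*^{-1}Y=Y^T\alpha-\alpha^Tr_1+r_1^T\Gamma_*^{-1}r_1 .$$
Together with the concavity of $\log\det$, this gives
$$\mathrm E_*J(\theta^*)\le J(\hat\theta)+C\,\mathrm E_*|r|^2+C. \tag{21}$$

Take $g=\sum_i(\alpha-\alpha_*)_i\,k^*(\cdot,X_i)$. The formula for $\alpha-\alpha_*$ shows that $n\|g\|_n^2+\|g\|_{k^*}^2\lesssim|r|^2$. The values of $f_{\theta^*}+g-\hat f$ at the new covariates form the second half of $r$. Hence
$$\mathcal L(\hat\theta)\le2\mathcal L(\theta^*,g)+C|r|^2 .$$

Now apply (11) to $(\theta^*,g)$, take $\mathrm E_*$, and insert (18)–(21). We obtain
$$c\big(S+\mathcal L(\hat\theta)\big)\le J(\hat\theta)+C\big(\sqrt{S\Delta}+\Delta\big)+o(1)\,\mathcal L(\hat\theta)+\zeta .$$
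Since $C\sqrt{S\Delta}\le cS+C'\Delta$ and $J(\hat\theta)\le J(\theta)$, this proves (15). ■

### 4.5 Lower Bounds

**Proof [Theorem 6]** Put $W=\lfloor(n/\log n)^{1/d}\rfloor$ and $m=W^{d-1}$. For integers $W<j\le2W$, let $K_j$ be the matrix of $k_\omega$ at $\omega=j$, and let $A=\sum_jK_j$.

Apply Lemma 13 to the uniform measure on these frequencies. With probability $1-O(n^{-28})$ we have $\|A\|\le Cn/m$. On this event,
$$\|K_j\|_F^2\le n\|K_j\|\le Cn^2/m\quad\text{for every }j .$$
The same lemma gives $\mathrm E\|K_j\|_F^2\ge cn^2/m$, while always $\|K_j\|_F^2\le n^2$. It follows that, with probability bounded away from zero, the design satisfies
$$\|A\|\le Cn/m,\qquad\sum_j\|K_j\|_F\ge cWn/\sqrt m .$$
Fix such a design.

The variables $Z_j=\varepsilon^TK_j\varepsilon-n$ are centered, with $\mathrm EZ_j^2=2\|K_j\|_F^2$ and $\mathrm EZ_j^4\le15(\mathrm EZ_j^2)^2$. By Hölder's inequality, $\mathrm E(Z_j)_+\ge c\|K_j\|_F$. The $L_2$-norm of $\sum_j(Z_j)_+$ is at most $\sqrt2\sum_j\|K_j\|_F$. So by the Paley-Zygmund inequality, with probability bounded away from zero,
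$$\sum_j(Z_j)_+\ge cWn/\sqrt m. \tag{22}$$
By Markov's inequality with a large constant, we may require in addition that $\varepsilon^TA\varepsilon\le CWn$, $|\varepsilon|^2\le Cn$ and $|\varepsilon^T\mathbf f_0|\le C\sqrt n$.

Let $e=\varepsilon-\alpha$ be the error of the fit at the design points, and let $A_+=\sum_{j:Z_j>0}K_j$. Sum the inequality of Lemma 12 over the $j$ with $Z_j>0$. This gives
$$\sum_j(Z_j)_+\le\varepsilon^TA_+\varepsilon-\alpha^TA_+\alpha+W\alpha^T\hat K\alpha\le2|e|\,|A_+\varepsilon|+W\alpha^T\hat K\alpha .$$
Since $A_+\preceq A$, we have $|A_+\varepsilon|^2\le\|A\|\,\varepsilon^TA\varepsilon\lesssim Wn^2/m$. Furthermore,
$$\alpha^T\hat K\alpha=(\varepsilon-e)^T(\mathbf f_0+e)\lesssim\sqrt n\,(1+|e|).$$
Finally $W\sqrt n\le n\sqrt{W/m}$, because $Wm\le n$. Comparison with (22) gives $1+|e|\ge c\sqrt W$. Thus $\mathrm E|e|^2\ge cW$ for large $n$. ■

**Proof [Corollary 7]** Matérn kernels are isotropic, so (12) bounds the infimum in Theorem 5. We have $2\beta/(2\beta+d)<(d-1)/d$ exactly when $\beta<d(d-1)/2$, and $2\beta/(2\beta+d)<(d-1)/(d+1)$ exactly when $\beta<d(d-1)/4$. The lower bound in the second assertion is Theorem 6. ■

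**Proof [Theorem 8]** Almost surely, the first coordinates of the $X_i$ are linearly independent over the rationals. By Kronecker's theorem, the vectors $(\omega X_{i1})_{i\le n}$, for $\omega\in\mathbb R$, are dense modulo $2\pi$. The class contains the kernels $V\cos(\omega(x_1-x_1'))$. Hence the closure of its matrices contains $Vss^T$ for every $s\in\{-1,1\}^n$.

Taking for $s$ the signs of $\alpha$, Lemma 12 gives $(\sum_i|\alpha_i|)^2\le n+|Y|^2$. Therefore
$$\mathrm E|\varepsilon-\alpha|^2\ge n-2\,\mathrm E\Big(\max_i|\varepsilon_i|\sum_i|\alpha_i|\Big)\ge n-O\big(\sqrt{n\log n}\big).\qquad■$$

## References

A. R. Barron. Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. In *Bayesian Statistics 6*, pages 27–52. Oxford University Press, 1999.

A. R. Barron and T. M. Cover. Minimum complexity density estimation. *IEEE Trans. Inform. Theory*, 37:1034–1054, 1991.

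A. R. Barron, C. Huang, J. Q. Li, and X. Luo. The MDL principle, penalized likelihoods, and statistical risk. In *Festschrift for Jorma Rissanen*. Tampere, 2008.

S. Boucheron, G. Lugosi, and P. Massart. On concentration of self-bounding functions. *Electron. J. Probab.*, 14:1884–1899, 2009.

I. Castillo and T. Randrianarisoa. Deep horseshoe Gaussian processes. arXiv:2403.01737, 2024.

S. Ghosal and A. W. van der Vaart. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.*, 29:1233–1263, 2001.

H. K. Im, M. L. Stein, and Z. Zhu. Semiparametric estimation of spectral density with irregular observations. *J. Amer. Statist. Assoc.*, 102:726–735, 2007.

B. T. Knapik, B. T. Szabó, A. W. van der Vaart, and J. H. van Zanten. Bayes procedures for adaptive inference in inverse problems for the white noise model. *Probab. Theory Related Fields*, 164:771–813, 2016.

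B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 28:1302–1338, 2000.

B. G. Lindsay. The geometry of mixture likelihoods: a general theory. *Ann. Statist.*, 11:86–94, 1983.

S. W. Ober, C. E. Rasmussen, and M. van der Wilk. The promises and pitfalls of deep kernel learning. In *Uncertainty in Artificial Intelligence*, 2021.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1981.

Y. Polyanskiy and Y. Wu. Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244, 2020.

C. E. Rasmussen and C. K. I. Williams. *Gaussian Processes for Machine Learning*. MIT Press, 2006.

B. J. Reich and M. Fuentes. Nonparametric Bayesian models for a spatial covariance. *Stat. Methodol.*, 9:265–274, 2012.

P. Rosa. $L^2$-posterior contraction rates for Gaussian process and random series priors in Bayesian nonparametric regression models. arXiv:2512.20503, 2025.

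J. Rousseau and B. Szabó. Asymptotic behaviour of the empirical Bayes posteriors associated to maximum marginal likelihood estimator. *Ann. Statist.*, 45:833–865, 2017.

I. J. Schoenberg. Metric spaces and completely monotone functions. *Ann. of Math.*, 39:811–841, 1938.

M. W. Seeger, S. M. Kakade, and D. P. Foster. Information consistency of nonparametric Gaussian process methods. *IEEE Trans. Inform. Theory*, 54:2376–2382, 2008.

A. Shapiro and J. D. Botha. Variogram fitting with a general class of conditionally nonnegative definite functions. *Comput. Statist. Data Anal.*, 11:87–96, 1991.

S. Sniekers and A. W. van der Vaart. Adaptive Bayesian credible sets in regression with a Gaussian process prior. *Electron. J. Stat.*, 9:2475–2527, 2015.

B. T. Szabó, A. W. van der Vaart, and J. H. van Zanten. Empirical Bayes scaling of Gaussian priors in the white noise model. *Electron. J. Stat.*, 7:991–1018, 2013.

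J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12:389–434, 2012.

A. W. van der Vaart and J. H. van Zanten. Adaptive Bayesian estimation using a Gaussian random field with inverse gamma bandwidth. *Ann. Statist.*, 37:2655–2675, 2009.

A. W. van der Vaart and J. H. van Zanten. Information rates of nonparametric Gaussian process methods. *J. Mach. Learn. Res.*, 12:2095–2119, 2011.

Y. Wang and S. K. Ghosh. Nonparametric estimation of isotropic covariance function. *J. Nonparametr. Stat.*, 35:198–237, 2023.

A. G. Wilson and R. P. Adams. Gaussian process kernels for pattern discovery and extrapolation. In *International Conference on Machine Learning*, 2013.
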